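# A volume growth criterion for the almost sure controllability of weakly coupled transport networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transport equations without vertex delays on finite or infinite graphs of bounded degree. The allocation matrix is fixed, with nonzero entries bounded below, and the velocities and absorption rates are independent and uniformly distributed. Suppose that the network consists of weakly coupled short circuits and that every edge is accessible from one finitely supported control. Let $V(r)$ count the edges reached from the control in at most $r$ steps. We prove that the network is almost surely approximately controllable if $\sum_r (rV(r))^{-1/2}=\infty$. Otherwise the closure of the reachable space almost surely has infinite codimension. The negative statement also holds without weak coupling, provided that every edge lies on a short cycle and the absorption rates range over a long interval. In both regimes, a strongly connected $\mathbb Z^d$-periodic network with $d\ge2$ is almost surely not approximately controllable from any finite set of edges.

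*Keywords:* network systems, infinite graphs, boundary control, structural controllability, volume growth.

## 1. Introduction

Let $\mathsf E$ be the finite or countable set of edges of a directed graph, each identified with $[0,1]$. This paper concerns the system

$$
\mathsf{(tn)}\quad\begin{cases}
\partial_t z_j(t,x)=c_j\,\partial_x z_j(t,x)+q_j z_j(t,x), & x\in(0,1),\\[2pt]
c_jz_j(t,1)=\displaystyle\sum_{k\in\mathsf E}h_{jk}\,c_kz_k(t,0)+(Ku(t))_j,
\end{cases}\qquad j\in\mathsf E .
$$

Here $c_j$ is the velocity on edge $j$ and $q_j$ is its absorption rate. The entry $h_{jk}$ of the allocation matrix $H$ is the fraction of the outflow of $k$ that enters $j$. The control $u$ has $N$ components, and the input matrix $K$ has finitely many nonzero entries.

Flows on infinite networks were studied in [7], and vertex control of finite networks in [9]. El Gantouh, Hadd and Rhandi [8] ask when finitely many controls approximately control an infinite network, allowing also vertex delays. They propose a Kalman-type condition in $\ell^1$. Because network parameters are rarely known exactly, they then turn to structural controllability for a finite air traffic model. In finite dimension, by Lin [13] and Shields and Pearson [14], accessibility and the absence of dilations give controllability for almost all parameters. This leads to the question treated here: which *infinite* networks are controllable for almost all parameters?

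For finite networks, Chitour, Fueyo, Mazanti and Sigalotti [5] proved a Hautus criterion; see [10] for distributed delays. They also showed that in the classical vertex model only unions of cycles can be controllable. We therefore work, as in the air traffic model of [8], with general allocation matrices. Structural results for continuum ensembles appear in [4]. These works do not decide the question above.

We answer it for networks of bounded degree made of weakly coupled short circuits, with independent uniform parameters $(c_j,q_j)$ and one control from which every edge is accessible. Lin's two conditions hold for all these networks. Nevertheless, almost sure approximate controllability is equivalent to

$$
\sum_{r\ge1}\frac1{\sqrt{r\,V(r)}}=\infty, \tag{1.1}
$$

where $V(r)$ counts the edges reached from the control in at most $r$ steps (Theorem 2.2). For example, if $V(r)\asymp r(\log r)^\alpha$, it holds exactly when $\alpha\le2$. On strongly connected periodic networks of this class in dimension at least two, no finite number of controls suffices (Theorem 2.3).

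Self-adjoint random operators behave differently. In the Anderson model at large disorder, one site is almost surely cyclic in every dimension [12, 16]. In our setting the eigenvalues spread over a planar region, and the obstruction is related to the nonuniqueness of Wolff–Denjoy series $\sum a_n/(\lambda-\lambda_n)$. Sibilev [15] found the sharp uniqueness condition for such series with arbitrary bounded poles.

Several tools are borrowed. We use the fractional moment method [1], with its path expansion [2], and an estimate of Wegner type [17]. The sufficiency of (1.1) follows the idea of Gonchar's quasianalytic continuation by rational approximation [11]. The necessity uses an iteration in the manner of Domar [6]. The Kalman-type condition of [8] is not used.

Section 2 gives the assumptions and main results. Section 3 estimates the inverse of the characteristic matrix. Section 4 proves the criterion, and Section 5 treats several controls on periodic and tree-like networks.

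### 1.1. Notation and terminology

We write $k\to j$ if $h_{jk}>0$. A *path* with $n$ steps is a sequence $j_0\to\dots\to j_n$ of distinct edges. A *cycle* of length $n\ge1$ is a sequence $j_1\to\dots\to j_n\to j_1$ with distinct $j_1,\dots,j_n$. The product of the weights along a path or cycle $\gamma$ is $h(\gamma)$. The graph distance on $\mathsf E$ obtained by ignoring the direction of $\to$ is $\operatorname{dist}$.

For vectors and matrices, $|\cdot|$ is the sum of the moduli of the entries and $|\cdot|_\infty$ is their supremum. The unit vectors are $e_j$. The open disc is $\mathbb D(\lambda,\rho)$, and planar integrals are taken with respect to area. A number is *dyadic* if it is a power of $2$. Constants $C,c>0$ may depend on the network and on a compact set containing $\lambda$, but not on the scale $r$ or on finite sets $\Lambda\subset\mathsf E$.

## 2. The network system and the main results

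**Main Assumptions.** Fix integers $D\ge2$ and $\ell\ge1$. We always assume:

- **(A1)** The pairs $\omega_j=(c_j,q_j)$ are independent and uniformly distributed on $\mathcal P=[c_-,c_+]\times[q_-,q_+]$, where $0<c_-<c_+$ and $q_-<q_+$.
- **(A2)** $H$ is deterministic and nonnegative, with column sums at most $1$. Each row and column has at most $D$ nonzero entries, all at least some $\kappa\in(0,1]$.

We consider two regimes.

- **(W)** *Weak coupling.* $\mathsf E$ is partitioned into cycles of length at most $\ell$, called *circuits*, along which all weights are at least $1-\varepsilon$, where $\varepsilon\le\varepsilon_0(D,\ell,\mathcal P)$.
- **(S)** *Strong disorder.* Every edge lies on a cycle of length at most $\ell$, and $q_+-q_-\ge Q_0(D,\ell,\kappa,c_\pm)$.

The positive thresholds $\varepsilon_0$ and $Q_0$ are fixed in Lemmas 3.2 and 4.4.

The state space is $X=\ell^p(\mathsf E;L^p(0,1))$, with $1\le p<\infty$ and complex scalars. Integration along characteristics, on successive time intervals of length $1/c_+$, solves $\mathsf{(tn)}$ uniquely for $u\in L^p_{\rm loc}$. For $u=0$ this gives a $C_0$-semigroup $T(t)$. A solution starting from zero occupies finitely many edges on any bounded time interval.

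**Definition 2.1.** Let $\mathscr R$ be the space of states $z(0)$ of solutions with $z(-t_0)=0$ for some $t_0>0$. The system is *approximately controllable* if $\overline{\mathscr R}=X$.

For one control we write $K=b$, with $b\neq0$. Let $B_r$ be the set of edges reached from $\operatorname{supp}b$ in at most $r$ steps, and put $V(r)=\#B_r$.

**Theorem 2.2.** *Assume (A1), (A2) and $N=1$.*

1. *Suppose that (W) holds, $\bigcup_rB_r=\mathsf E$, and the series in (1.1) diverges. Then $\mathsf{(tn)}$ is almost surely approximately controllable.*
2. *Suppose that (W) or (S) holds and the series converges. Then $\overline{\mathscr R}$ almost surely has infinite codimension.*

Call the network $\mathbb Z^d$-*periodic* if $\mathbb Z^d$ acts freely on $\mathsf E$, with finitely many orbits, and preserves $H$.

**Theorem 2.3.** *Assume (A1), (A2), and (W) or (S). Let the network be $\mathbb Z^d$-periodic with $d\ge2$, and strongly connected for the relation $\to$. Then almost surely, for every $N$ and every finitely supported $K$, the space $\overline{\mathscr R}$ has infinite codimension.*

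**Remark 2.4.** Take any connected undirected graph of bounded degree and replace each link by two opposite edges. At each vertex let a fraction $1-\varepsilon$ of the flow turn back, and share the rest equally among the other links, if any. For small $\varepsilon$ this satisfies (W). One control then suffices almost surely on finite graphs, lines and strips. On the square lattice, almost surely no finite number suffices.

We now pass to the frequency domain. Put

$$
\zeta_j(\lambda)=e^{(\lambda-q_j)/c_j},\qquad Z=\operatorname{diag}(\zeta_j),\qquad M(\lambda)=Z(\lambda)-H,
$$

$$
(\Psi_\lambda f)_j=\int_0^1e^{(\lambda-q_j)(1-x)/c_j}f_j(x)\,dx,\qquad (\mathscr D_\lambda\varphi)_j(x)=c_j^{-1}e^{(\lambda-q_j)x/c_j}\varphi_j .
$$

If $\varphi\in\ell^1$ and $M(\lambda)\varphi=Ku_0$, then $e^{\lambda t}\mathscr D_\lambda\varphi$ solves $\mathsf{(tn)}$ with control $e^{\lambda t}u_0$. Hence

$$
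e^{\lambda t}\mathscr D_\lambda\varphi-T(t)\mathscr D_\lambda\varphi\in\mathscr R,\qquad t>0. \tag{2.1}
$$

Let $w_j(t)=c_jz_j(t,0)$. Integration by parts gives $\frac d{dt}\Psi_\lambda z=\lambda\Psi_\lambda z-M(\lambda)w+Ku$. For a solution as in Definition 2.1, and with $\hat f(\lambda)=\int_{-t_0}^0e^{-\lambda t}f(t)\,dt$, it follows that

$$
K\hat u(\lambda)-M(\lambda)\hat w(\lambda)=\Psi_\lambda z(0). \tag{2.2}
$$

All terms are entire and finitely supported. On compact sets of $\lambda$ we have $|\Psi_\lambda f|_\infty\le C\|f\|$.

**Lemma 2.5.** *Suppose that for uncountably many $\lambda$ we have $\operatorname{Rg}K\subset M(\lambda)\ell^1$, and there is a nonzero row $a$ such that $|a\hat u(\lambda)|\le C_\lambda\|z(0)\|$ for all controls. Then $\overline{\mathscr R}$ has infinite codimension.*

*Proof.* The functional $\Theta(z(0))=a\hat u(\lambda)$ extends continuously to $\overline{\mathscr R}$. Choose $u_0$ and $\varphi$ with $au_0=1$ and $M(\lambda)\varphi=Ku_0$, and put $f_\lambda=\mathscr D_\lambda\varphi$.

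Applying the control $e^{\lambda t}u_0$ on $[0,1]$ defines a continuous affine map $I:X\to X$. It preserves $\mathscr R$, satisfies $\Theta(If)=e^\lambda(\Theta(f)+1)$ there, and has $If_\lambda=e^\lambda f_\lambda$. Thus $f_\lambda\notin\overline{\mathscr R}$. By (2.1), $e^\lambda$ is an eigenvalue of the operator induced by $T(1)$ on $X/\overline{\mathscr R}$. This operator therefore has infinitely many eigenvalues. ∎

## 3. Estimates for the characteristic matrix

From now on (A1), (A2), and either (W) or (S) hold. Define

$$
\begin{aligned}
&q_*=\tfrac12(q_-+q_+), &&\sigma=q_--1-2c_+ &&\text{under (W)},\\
&q_*=q_+-1-c_+\log(1/\kappa), &&\sigma=q_*-1 &&\text{under (S)},
\end{aligned}
$$

and let $\Pi=\{\operatorname{Re}\lambda\ge\sigma\}$.

For finite $\Lambda\subset\mathsf E$, let $M_\Lambda$ be the principal submatrix of $M$. Put $\Delta_\Lambda=\det M_\Lambda$, with $\Delta_\emptyset=1$, and $G_\Lambda=M_\Lambda^{-1}$, extended by zero. For fixed $\lambda$, these inverses exist almost surely.

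**Lemma 3.1.** *We have*

$$
C_0:=\sup_{\lambda\in\Pi,\ \xi\in\mathbb C}\mathbb E|\zeta_j(\lambda)-\xi|^{-1/2}\le \frac{C'}{q_+-q_-},
$$

*where $C'$ depends only on $c_\pm$ and $q_+-\sigma$. On compact subsets of $\Pi$, uniformly in $\xi$,*

$$
\mathbb P(|\zeta_j-\xi|\le t)\le Ct\min\{1,t/|\operatorname{Im}\lambda|\},\qquad \operatorname{Var}\log|\zeta_j-\xi|\le C. \tag{3.1}
$$

*On such sets, $\mathbb E|P|^{-1/2}\le C^m$ for every polynomial $P$ in $m$ of the $\zeta_j$ that is affine in each variable and has a coefficient of modulus at least $1$.*

*Proof.* Given $c_j$, the variable $\log|\zeta_j|$ is uniform on an interval of length $(q_+-q_-)/c_j$. This interval lies in $[x_0,\infty)$, where $x_0=(\sigma-q_+)/c_-$. The first claim follows because $\sup_{s\ge0}\int_{x_0}^\infty|e^x-s|^{-1/2}dx$ is finite.

On compact sets, $|\zeta_j|$ is bounded above and below. The inequality $|\zeta_j-\xi|\le t$ confines $q_j$, given $c_j$, to an interval of length $Ct$. It also confines $\operatorname{Im}\lambda/c_j$ modulo $2\pi$ to such an interval. This proves the probability bound.

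Treating the cases $|\xi|\ge2\sup|\zeta_j|$ and $|\xi|<2\sup|\zeta_j|$ separately gives the variance bound. It also gives $\mathbb E|a\zeta_j+a'|^{-1/2}\le C\max(|a|,|a'|)^{-1/2}$. Applying this to one variable at a time proves the last claim. ∎

Fix $\theta=(2D)^{-10^4}$.

**Lemma 3.2.** *Let $\varepsilon_0\le\frac18$ be small and $Q_0$ large. For $\lambda\in\Pi$ and finite $\Lambda\subset\Lambda'$, the following hold.*

(a) *Every row or column $f$ of $G_\Lambda$ satisfies $\mathbb E|f|^{1/2}\le2C_1$. If every path from $k$ to $j$ has at least $n$ steps, then $\mathbb E|G_\Lambda(j,k)|^{1/2}\le2C_1\theta^n$. Here $C_1=C_1(D,\ell,\mathcal P)$ under (W), and $C_1=C_0$ under (S).*

(b) *If every path from $k\in\Lambda$ to $\Lambda'\setminus\Lambda$ has at least $n$ steps, then $\mathbb E|(G_{\Lambda'}-G_\Lambda)e_k|^{1/4}\le C\theta^{n/3}$. The same holds for rows, with the paths reversed.*

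(c) *On compact subsets of $\Pi$, $\mathbb E|\Delta_\Lambda/\Delta_{\Lambda\setminus S}|^{1/2}\le C^{\#S}$ for $S\subset\Lambda$.*

*Proof.* We have $\Delta_\Lambda/\Delta_{\Lambda\setminus j}=\zeta_j-\xi$, where $\xi$ does not depend on $\omega_j$. Successive integration gives

$$
\mathbb E|\Delta_{\Lambda\setminus S}/\Delta_\Lambda|^{1/2}\le C_0^{\#S}. \tag{3.2}
$$

We claim that, over the paths with $n$ steps that start (or end) at a given edge,

$$
\sum_\gamma C_0^{n+1}h(\gamma)^{1/2}\le C_1\theta^n. \tag{3.3}
$$

There are at most $D^n$ such paths. Under (S), take $Q_0$ so large that $DC_0\le\theta$. Under (W), at least $\lfloor n/\ell\rfloor$ steps do not follow a circuit, and so have weight at most $\varepsilon$. It then suffices to take $\varepsilon_0^{1/2}\le(\theta/(D\max\{1,C_0\}))^\ell$.

Cramer's rule gives $G_\Lambda(j,k)=\sum_\gamma h(\gamma)\Delta_{\Lambda\setminus\gamma}/\Delta_\Lambda$, summed over the paths from $k$ to $j$ in $\Lambda$. So (3.2) and (3.3) prove (a).

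For (b), use $(G_{\Lambda'}-G_\Lambda)e_k=G_{\Lambda'}H_{\Lambda'\setminus\Lambda,\Lambda}G_\Lambda e_k$. By (a) and Cauchy–Schwarz, the expectation is at most $C\sum_{m\ge n-1}D^m\theta^{m/2}\le C\theta^{n/3}$.

For (c), group the permutations in $\Delta_\Lambda$ according to their cycles that meet $S$. If these cycles cover $S'\supset S$, the remaining factor is $\Delta_{\Lambda\setminus S'}$. Apply (3.2) to $\Delta_{\Lambda\setminus S'}/\Delta_{\Lambda\setminus S}$. Fixed points have bounded weights $\zeta_j-h_{jj}$, and (3.3) bounds the sum over longer cycles through a given edge. The total is at most $C_0^{-\#S}(C+2C_1)^{\#S}$. ∎

By (b), the rows and columns of $G_\Lambda$ converge as $\Lambda\uparrow\mathsf E$, as $\ell^1$-valued functions in $L^{1/4}_{\rm loc}(\mathbb P\times\text{area})$. The limit $G$ obeys the same bounds (a) and (b). Almost surely, for almost every $\lambda\in\Pi$, it has summable rows and columns and satisfies $MG=GM=\mathrm{Id}$.

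For $o\in\Lambda$, put $v^o=e_o^\top+e_o^\top HG_{\Lambda\setminus o}$ and $\varphi^o=e_o+G_{\Lambda\setminus o}He_o$. Schur's formula reads

$$
G_\Lambda=G_{\Lambda\setminus o}+G_\Lambda(o,o)\,\varphi^ov^o,\qquad G_\Lambda(o,o)=(\zeta_o-\xi_o)^{-1}. \tag{3.4}
$$

The quantities $v^o$, $\varphi^o$ and $\xi_o$ do not depend on $\omega_o$. The next lemma is a quantitative form of accessibility.

**Lemma 3.3.** *Let $\Lambda$ contain $\operatorname{supp}b$ and a path $\gamma$, with at most $n$ steps, from $\operatorname{supp}b$ to $y$. For $o\in\Lambda$ and $\lambda$ in a compact subset of $\Pi$,*

$$
\mathbb E\,|v^o_y/(v^ob)|^{1/6}\le C^{n+1},
$$

*with the convention $0/0=0$. The constant is the same for all unit vectors $b=e_j$.*

*Proof.* Let $S\subset\Lambda$ consist of $\operatorname{supp}b$, the path $\gamma$, and the successors in $\Lambda$ of edges of $\gamma$. Then $\#S\le C(n+1)$. The $S\times S$ block of $G_\Lambda$ is $(Z_S-H')^{-1}$, where $H'$ does not depend on $(\omega_j)_{j\in S}$. The columns of $H'$ indexed by $\gamma$ agree with those of $H$.

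On $S$, the row $G_\Lambda(o,\cdot)$ equals $f(Z_S-H')^{-1}$. Here $f=e_o^\top$ if $o\in S$. Otherwise $f=G_{\Lambda\setminus S}(o,\cdot)H_{\Lambda\setminus S,S}$, which vanishes on $\gamma$. We may assume $f\ne0$. Put

$$
P=f\operatorname{adj}(Z_S-H')\,b=(G_\Lambda b)_o\,\Delta_\Lambda/\Delta_{\Lambda\setminus S}.
$$

Choose $k$ with $|f_k|=|f|_\infty$. Let $\gamma'$ be a shortest path from $\operatorname{supp}b$ to $k$ whose edges, except possibly the last, lie in $\gamma$. On $\gamma'$, the vector $b$ is supported at the first edge and $f$ at the last. By minimality, no entry of $H'$ jumps forward along $\gamma'$ by more than one step.

The coefficient of $\prod_{j\in S\setminus\gamma'}\zeta_j$ in $P$ therefore comes from a triangular cofactor. It equals $\pm f_kh(\gamma')b_{\rm first}$, whose modulus is at least $c\kappa^{n+1}|f|_\infty$. Lemma 3.1 gives $\mathbb E(|f|_\infty/|P|)^{1/2}\le C^{n+1}$. Finally,

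$$
\Big|\frac{v^o_y}{v^ob}\Big|=\Big|\frac{G_\Lambda(o,y)}{(G_\Lambda b)_o}\Big|\le\frac{|f|_\infty}{|P|}\,|G_\Lambda e_y|\,\Big|\frac{\Delta_\Lambda}{\Delta_{\Lambda\setminus S}}\Big|.
$$

Hölder's inequality and Lemma 3.2 finish the proof. ∎

## 4. The approximate controllability criterion

By Cauchy condensation, (1.1) is equivalent to $\sum_{r\ \rm dyadic}(r/V(r))^{1/2}=\infty$.

### 4.1. The divergent case

**Lemma 4.1.** *Let $Q$ be an open disc in a fixed compact subset of $\Pi\setminus\mathbb R$. The expected number of zeros of $\Delta_\Lambda$ in $Q$, with multiplicity, is at most $C\,\#\Lambda\operatorname{area}(Q)$.*

*Proof.* The number of zeros is at most

$$
\liminf_{t\to0}\,(\pi t^2)^{-1}\operatorname{area}\{\lambda\in Q:|\Delta_\Lambda'/\Delta_\Lambda|>1/t\}.
$$

Moreover, $\Delta_\Lambda'/\Delta_\Lambda=\sum_jc_j^{-1}\zeta_jG_\Lambda(j,j)$. Suppose that this sum has modulus greater than $1/t$, and let $o$ maximize $|G_\Lambda(j,j)|$. Then $|G_\Lambda(o,o)|\ge(Ct\#\Lambda)^{-1}$. By (3.4), $|\zeta_o-\xi_o|\le CtN_o(t)$, where

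$$
N_o(t)=\sum_{j\in\Lambda}\min\big\{1,\ |\varphi^o_jv^o_j|+Ct\,\#\Lambda\,|G_{\Lambda\setminus o}(j,j)|\big\}.
$$

Since $N_o(t)$ does not depend on $\omega_o$, (3.1) bounds the probability of this event by $Ct^2\sum_o\mathbb EN_o(t)^2$. We have $N_o(t)\le\#\Lambda$. Minkowski's inequality and Lemma 3.2(a) give

$$
(\mathbb EN_o(0)^2)^{1/2}\le\sum_j(\mathbb E|\varphi_j^ov_j^o|^{1/4})^{1/2}\le C\sum_j\theta^{\operatorname{dist}(j,o)/2}\le C.
$$

Fatou's lemma and dominated convergence complete the proof. ∎

Assume the hypotheses of Theorem 2.2(1). Write $G_r$ and $\Delta_r$ when $\Lambda=B_r$, and put $\mathcal L_r=\mathbb E\log|\Delta_r|$. Call a dyadic $r$ *good* if $V(r)\le r\log^4r$. The other scales contribute a convergent sum, so

$$
\sum_{r\ \rm good}\min\{1,(r/V(r))^{1/2}\}=\infty. \tag{4.1}
$$

The Efron–Stein inequality [3] bounds the variance of a function of independent variables by the sum of its expected one-variable conditional variances. With (3.1), it gives $\operatorname{Var}\log|\Delta_r|\le CV(r)$ on compact sets.

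By this bound, Lemma 3.2 and Borel–Cantelli, the following hold almost surely, for each compact $\mathcal K\subset\Pi$, each $y\in\mathsf E$ and all large good $r$:

$$
\int_{\mathcal K}|Ge_y|^{1/4}<\infty,\qquad\int_{\mathcal K}|(G_r-G)e_y|^{1/4}\le e^{-2r},\qquad\int_{\mathcal K}\big|\log|\Delta_r|-\mathcal L_r\big|\le r^{3/4}. \tag{4.2}
$$

Let $g\in X'$ annihilate $\mathscr R$. None of the null sets below depends on $g$. Define a row $\tilde g$ by

$$
\tilde g_j(\lambda)=c_j^{-1}\int_0^1g_j(x)e^{(\lambda-q_j)x/c_j}\,dx .
$$

Then $|\tilde g|_\infty$ is bounded on every left half-plane. Put $F=\tilde gGb$ and $F^y=\tilde gGe_y$, and define $F_r$ and $F_r^y$ in the same way from $G_r$. Dividing (2.1) by $e^{\lambda t}$ and letting $t\to\infty$ shows that $F=0$ for large $\operatorname{Re}\lambda$.

**Lemma 4.2.** *$F=0$ almost everywhere in $\Pi$.*

*Proof.* Suppose that $F=0$ almost everywhere on $\mathbb D(\lambda_*,\rho_0)$. Let $\overline{\mathbb D}(\lambda_*,\rho_1)$ lie in the interior of $\Pi\setminus\mathbb R$. By connectedness of the two quadrants, it suffices to prove that $F=0$ almost everywhere on this larger disc.

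For good $r$, put $\delta=\delta_r=\delta_*\min\{1,(r/V(r))^{1/2}\}$, where $\delta_*\le\rho_0$ is a small constant. Then $\delta\ge\delta_*\log^{-2}r$ for large $r$. Consider the statement

$$
\mathcal S(r,\rho):\qquad\operatorname{area}\{\lambda\in\mathbb D(\lambda_*,\rho):|F(\lambda)|>e^{-r}\}\le r^{-1/8}.
$$

It persists when $r$ or $\rho$ decreases. We claim that for large good $r$ and $\rho_0\le\rho\le\rho_1$,

$$
\mathcal S(r,\rho)\ \Longrightarrow\ \mathcal S(r/16,\rho+\delta_r). \tag{4.3}
$$

Let $|\lambda-\lambda_*|<\rho+\delta$. The disc $Q=\mathbb D(\lambda,3\delta)$ contains a disc of radius $\delta$ lying in $\mathbb D(\lambda_*,\rho)$. By (4.2), $|F_r|\le2e^{-r}$ on that smaller disc, except on a set of area $o(\delta^2)$. By concavity and (4.2), the mean of $\log^+|F_r|$ over $Q$ is $O(\log\log r)$. So the mean of $\log|F_r|$ over $Q$ is at most $-r/10$.

By Jensen's formula and Lemma 4.1, the mean of $\mathcal L_r$ over $Q$ is at most $\mathcal L_r(\lambda)+CV(r)\delta^2$. Choose $\delta_*$ so that the last term is at most $r/100$. Since $F_r\Delta_r$ is entire, subharmonicity and (4.2) give

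$$
\log|F_r(\lambda)|\le-r/12+\mathcal L_r(\lambda)-\log|\Delta_r(\lambda)|.
$$

Outside a set of area $O(r^{-1/4})$, the right side is at most $-r/14$ and $|F-F_r|\le e^{-r}$. This proves (4.3).

The sum (4.1) still diverges along some residue class of $\log_2r$ modulo $4$. Given a large $r_0$, choose finitely many good $r\ge16r_0$ in this class with $\sum\delta_r\ge\rho_1$. The statement $\mathcal S(r,\rho_0)$ holds at the largest of them. Applying (4.3) in decreasing order of $r$ gives $\mathcal S(r_0,\rho_1)$. Now let $r_0\to\infty$. ∎

**Lemma 4.3.** *Almost surely, each $F^y$ agrees almost everywhere with a holomorphic function on the interior of $\Pi$.*

*Proof.* Fix $y$ and concentric closed discs $\mathcal K\Subset\mathcal K'\subset\Pi$. Let $r$ be large and good, so that $V:=V(r)\le r^2$. Put $\Lambda=B_r$, $L=r^{200}$, $t=r^{-1500}$, and

$$
Y_o=1+|G_{\Lambda\setminus o}|+|v^o_y/(v^ob)| .
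$$

The variable $Y_o$ does not depend on $\omega_o$. By Lemmas 3.2 and 3.3, $\mathbb P(Y_o>L)\le Cr^{-32}$. By (3.1), the set

$$
\{\lambda\in\mathcal K':\ |G_r(o,o)|\ge r^{-3}/t\ \text{ and }\ Y_o>L\ \text{ for some }o\} \tag{4.4}
$$

has expected area at most $CV(r^3t)^2r^{-32}\log r$. Also, (3.1) gives $\mathbb E|G_r(o,o)|^{3/2}\le C|\operatorname{Im}\lambda|^{-1/2}$. Hence, almost surely and for all large good $r$, the set (4.4) has area at most $t^2r^{-10}$, and

$$
\sum_o\int_{\mathcal K'}|G_r(o,o)|^{3/2}\le r^3. \tag{4.5}
$$

We have $|\Delta_r|\le C^V$ on compact sets, and $|\Delta_r|\ge1$ at a fixed large real point. By Jensen's formula, $\Delta_r$ has at most $CV$ zeros in a fixed large disc. By the Borel–Carathéodory inequality, $\Delta_r'/\Delta_r=\sum_i(\lambda-\lambda_i)^{-1}+O(V)$ on $\mathcal K'$, with the sum taken over those zeros. Consequently,

$$
\int_Q|\Delta_r'/\Delta_r|\le CV\operatorname{area}(Q)^{1/2}\qquad\text{for Borel }Q\subset\mathcal K'.
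$$

Let $\lambda_i$ be a zero within $2t$ of $\mathcal K$. The argument principle gives $\int_{\mathbb D(\lambda_i,t)}|\Delta_r'/\Delta_r|\ge2\pi t$. So $|\Delta'_r/\Delta_r|\ge1/t$ on a subset of this disc of area at least $ct^2V^{-2}$. At each such point, $|G_r(o,o)|\ge r^{-3}/t$ for some $o$. Since (4.4) has smaller area, there are $\lambda'\in\mathbb D(\lambda_i,t)$ and $o$ with $Y_o(\lambda')\le L$.

Put $\beta=(v^o_y/v^ob)(\lambda')$ and $f=e_y-\beta b$, so that $v^o(\lambda')f=0$. On $\mathbb D(\lambda_i,2t)$, a Neumann series gives $|G_{\Lambda\setminus o}|\le2L$ and $|v^of|\le CL^3t$. By (3.4), on this disc,

$$
|F_r^y|\le L|F_r|+CL^2+CL^4t\,|G_r(o,o)|. \tag{4.6}
$$

At points of $\mathcal K$ at distance at least $t$ from all zeros, $|F_r|\le1$. This follows from Lemma 4.2, (4.2) and subharmonicity of $|F_r|^{1/4}$.

Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on the discs $\mathbb D(\lambda_i,t)$ and equals $1$ outside their doubles. We may arrange $|\nabla\chi|\le Ct^{-1}\sum_i\mathbf 1_{\mathbb D(\lambda_i,2t)}$. By (4.5), (4.6) and Hölder's inequality,

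$$
\int_{\mathcal K}|\bar\partial(\chi F_r^y)|\le CV\big(L^2t+L^4t^{2/3}r^2\big)\longrightarrow0 .
$$

By the Cauchy–Pompeiu formula, $\chi F_r^y$ differs by $o(1)$ in $L^1(\mathcal K)$ from a function holomorphic inside $\mathcal K$. Also, $\chi F_r^y\to F^y$ in $L^{1/4}(\mathcal K)$. Holomorphic functions that converge in $L^{1/4}$ converge locally uniformly. Countably many discs $\mathcal K$ cover the interior of $\Pi$, so the lemma follows. ∎

*Proof of Theorem 2.2(1).* As an operator on $\ell^1$, $H$ is within $2\varepsilon\le\frac14$ of a permutation. For $\operatorname{Re}\lambda\le\sigma+1$ we have $|\zeta_j|\le e^{-2}$. So $\tilde gM^{-1}e_y$ is bounded and holomorphic there. It agrees almost everywhere with $F^y$ on the overlap with $\Pi$. Thus $F^y$ extends to an entire function.

For $\operatorname{Re}\lambda\ge q_++c_+$, we have $F^y=\tilde gZ^{-1}(\mathrm{Id}-HZ^{-1})^{-1}e_y$. This is bounded and tends to zero as $\lambda\to+\infty$.

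By Lemma 3.2(a), $(1+|\operatorname{Im}\lambda|)^{-2}|Ge_y|^{1/4}$ is almost surely integrable over vertical strips in $\Pi$. Subharmonicity then gives a polynomial bound for $F^y$ in the remaining strip. Hence $F^y$ is a polynomial, and so it is zero.

This holds for every $y$, so $\tilde gM^{-1}=0$ for large $\operatorname{Re}\lambda$. Therefore $\tilde g=0$ and $g=0$. The Hahn–Banach theorem gives $\overline{\mathscr R}=X$. ∎

### 4.2. The convergent case

We construct many well-spaced zeros of $\Delta_\Lambda$, at which (2.2) bounds $\hat u$.

Under (W), let $\mathscr C$ be the family of circuits. Under (S), let $\mathscr C$ be a maximal disjoint family of chordless cycles of length at most $\ell$. Here *chordless* means that there are no other transitions among the edges of the cycle. The edges of any cycle contain a chordless cycle. So in both regimes, from every edge, some member of $\mathscr C$ is reached entirely within $3\ell$ steps.

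Put $c_*=\frac12(c_-+c_+)$ and $\lambda_0=q_*+2\pi\mathrm ic_*$. Mark an edge $o$ in each $\gamma\in\mathscr C$. For finite $\Lambda\supset\gamma$, define

$$
J_\Lambda=H_{\gamma,\Lambda\setminus\gamma}G_{\Lambda\setminus\gamma},\qquad J'_\Lambda=G_{\Lambda\setminus\gamma}H_{\Lambda\setminus\gamma,\gamma}.
$$

Let $\Omega_\Lambda(\eta)$ be the set of $\lambda\in\mathbb D(\lambda_0,1)$ at which $G_{\Lambda\setminus\gamma}$ exists and $|J_\Lambda|+|J'_\Lambda|<\eta$. It does not depend on the parameters of $\gamma$.

**Lemma 4.4.** *One can choose $\rho\in(0,\frac13)$, $\eta>0$, $\varepsilon_0$ and $Q_0$ as follows. Put $U=\mathbb D(\lambda_0,\rho)$. For each $\gamma\in\mathscr C$ there is an event $\mathcal A_\gamma$, determined by the parameters of $\gamma$. On this event there are points $\lambda_\Lambda\in\overline{\mathbb D}(\lambda_0,3\rho)$, determined by the parameters of $\Lambda$, with these properties.*

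(a) *$\mathbb P(\lambda\in\Omega_\Lambda(\eta))\ge\frac34$ for every $\lambda\in U$.*

(b) *If a random set $\Xi$ does not depend on $\omega_o$, then $\mathbb P(\mathcal A_\gamma,\lambda_\Lambda\in\Xi)\le C\,\mathbb E\operatorname{area}\Xi$. If $\Xi\subset U$ does not depend on the parameters of $\gamma$, this probability is at least $c\,\mathbb E\operatorname{area}\Xi$.*

(c) *If $\lambda_\Lambda\in\Omega_\Lambda(3\eta)$, there is a row $v$ with $vM_\Lambda(\lambda_\Lambda)=0$, $v_o=1$, $|v|\le C$ and $\sum_{j\notin\gamma}|v_j|\le\frac12$.*

(d) *If $\lambda_\Lambda\in\Omega_\Lambda(3\eta)\cap\Omega_{\Lambda'}(3\eta)$, then $|\lambda_\Lambda-\lambda_{\Lambda'}|\le C|J_\Lambda-J_{\Lambda'}|(\lambda_\Lambda)$.*

*Proof.* The constants used to choose $\rho$ and $\eta$ depend only on $D,\ell,\mathcal P$ under (W), and only on $D,\ell,\kappa,c_\pm$ under (S).

Let $H^0$ be the $\gamma\times\gamma$ matrix that keeps only the weights along the cycle. Let $h_j$ be its weight leaving $j$. Put

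$$
\tau=\sum_{j\in\gamma}c_j^{-1},\qquad \mu=\tau^{-1}\Big(\sum_{j\in\gamma}q_j/c_j+\log h(\gamma)+2\pi\mathrm i\,\#\gamma\Big).
$$

Then $\det(Z_\gamma-H^0)=h(\gamma)(e^{\tau(\lambda-\mu)}-1)$.

The points $\omega_j^*=(c_*,q_*-c_*\log h_j)$ lie uniformly inside $\mathcal P$ and give $\mu=\lambda_0$. With the other parameters fixed, $\operatorname{Im}\mu$ determines $c_o$, and then $\operatorname{Re}\mu$ determines $q_o$. So there are $\rho,\rho'>0$ with the following property. Whenever $|\omega_j-\omega_j^*|<\rho'$ for all $j\in\gamma\setminus o$, the map $\omega_o\mapsto\mu$ is uniformly bi-Lipschitz from a neighbourhood of $\omega_o^*$ in $\mathcal P$, of diameter at most $1$, onto $\overline{\mathbb D}(\lambda_0,2\rho)$. Let $\mathcal A_\gamma$ be the event that these inequalities hold and $|\mu-\lambda_0|\le2\rho$.

The Schur complement of $M_\Lambda$ on $\gamma$ is $Z_\gamma-H^0-\Sigma$, where

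$$
\Sigma=H_{\gamma,\gamma}-H^0+J_\Lambda H_{\Lambda\setminus\gamma,\gamma}.
$$

On $\Omega_\Lambda(3\eta)$ we have $\Sigma=O(\eta)$, provided that $\varepsilon_0\le\eta$. Moreover,

$$
\Sigma(\lambda)-\Sigma(\lambda')=J_\Lambda(\lambda)Z(\lambda)\operatorname{diag}\big(e^{(\lambda'-\lambda)/c_j}-1\big)J'_\Lambda(\lambda').
$$

The identity $J_\Lambda M_{\Lambda\setminus\gamma}=H_{\gamma,\Lambda\setminus\gamma}$ gives $J_\Lambda Z=O(1)$. So $\Sigma$ is $O(\eta)$-Lipschitz on $\Omega_\Lambda(3\eta)$.

Extend the real and imaginary parts of its entries to $\mathbb C$ by McShane's infimum formula, and truncate them. If the set is empty, use zero. This gives a function $\tilde\Sigma$ of size and Lipschitz constant $O(\eta)$, depending measurably on the parameters of $\Lambda\setminus\gamma$. On $\mathcal A_\gamma$,

$$
\det(Z_\gamma-H^0-\tilde\Sigma)=h(\gamma)\big(e^{\tau(\lambda-\mu)}-1-\phi(\lambda,\mu)\big),
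$$

where $\phi$ has size and Lipschitz constant $O(\eta)$ on $\overline{\mathbb D}(\lambda_0,3\rho)\times\overline{\mathbb D}(\lambda_0,2\rho)$.

For small $\eta$, the contraction principle gives a unique solution $\lambda_\Lambda$ in the first disc of

$$
\lambda=\mu+\tau^{-1}\log(1+\phi(\lambda,\mu)).
$$

The map $\mu\mapsto\lambda_\Lambda$ is bi-Lipschitz with constant $2$. Solving the same equation for $\mu$ shows that its image contains $U$. This proves (b). Stability of fixed points gives (d).

In (c) we have $\tilde\Sigma=\Sigma$ at $\lambda_\Lambda$. So the Schur complement has a left null vector $v_\gamma$, and $v=(v_\gamma,v_\gamma J_\Lambda)$ annihilates $M_\Lambda$. The relations $\zeta_jv_j=h_jv_{{\rm next}(j)}+O(\eta)|v_\gamma|$ give $|v_\gamma|=O(|v_o|)$ for small $\eta$. This proves (c).

With $\eta$ now fixed, Lemma 3.2(a) bounds $\mathbb E(|J_\Lambda|+|J'_\Lambda|)^{1/2}$ by $4\ell DC_1\varepsilon^{1/2}$ under (W), and by $4\ell DC_0$ under (S). Decreasing $\varepsilon_0$ or increasing $Q_0$ gives (a). ∎

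**Proposition 4.5.** *There is $A\ge1$ with the following property. Let $r$ be a large integer, let $r\le n\le\min\{V(r),r^{1.1}\}$, and put $\delta=A\sqrt{r/n}$. Let the finite set $\Lambda$ contain all edges within distance $2r$ of $\operatorname{supp}b$.*

*Outside an event of probability at most $1/r$, every disc of radius $\delta$ in $U$ contains $r$ points $\lambda_i$, at mutual distance at least $\frac12n^{-1/2}$, for which there are rows $v^{(i)}$ with*

$$
v^{(i)}M_\Lambda(\lambda_i)=0,\qquad v^{(i)}b=1,\qquad\sum_je^{\operatorname{dist}(j,\operatorname{supp}b)}|v^{(i)}_j|\le e^{Ar}. \tag{4.7}
$$

*The constants are the same for all $b=e_j$. If balls have uniformly polynomial size, the exceptional probability decays faster than every power of $r$.*

*Proof.* Choose $\lceil cn\rceil$ members of $\mathscr C$ inside $B_{r+3\ell}$. Let $L$ be the largest integer such that every ball of radius $L$ has at most $r^{1/100}$ edges. Then $\theta^{L/3}\le Cr^{-33}$. Under polynomial growth, $L\ge r^c$. Let $\mathcal N=\mathcal N(\gamma)$ be the $L$-neighbourhood of $\gamma$.

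*Step 1: from local points to true zeros.* Call $\gamma$ *regular* if $\mathcal A_\gamma$ holds, $\lambda_{\mathcal N}\in\Omega_{\mathcal N}(\eta)$, and $|G_{\mathcal N\setminus\gamma}(\lambda_{\mathcal N})|\le r$. This depends only on the parameters of $\mathcal N$.

Call $\gamma$ *exceptional* if $\mathcal A_\gamma$ holds and one of the following fails:

- at both $\lambda_{\mathcal N}$ and $\lambda_\Lambda$, the sum $|J_\Lambda-J_{\mathcal N}|+|J'_\Lambda-J'_{\mathcal N}|$ is defined and at most $r^{-3}$;
- at $\lambda_\Lambda$, the row $v^o$ associated with $\Lambda$ is defined, $|v^ob|\ge e^{-A_1r}$, and $\sum_je^{\operatorname{dist}(j,o)}|v^o_j|\le e^r$.

For fixed $\lambda$, these conditions do not involve $\omega_o$. Apply Lemma 3.2, Lemma 3.3 with $y=o$, and Lemma 4.4(b). For a large constant $A_1$, they give

$$
\mathbb P(\gamma\text{ is exceptional})\le C\big(r\theta^{L/3}+e^{-r/2}\big). \tag{4.8}
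$$

Suppose that $\gamma$ is regular and not exceptional. Then $\lambda_{\mathcal N}\in\Omega_\Lambda(3\eta)$, so Lemma 4.4(d) gives $|\lambda_\Lambda-\lambda_{\mathcal N}|\le Cr^{-3}$. A Neumann series gives $\lambda_\Lambda\in\Omega_{\mathcal N}(2\eta)$, and hence $\lambda_\Lambda\in\Omega_\Lambda(3\eta)$. The null row in Lemma 4.4(c) must equal $v^o$. Thus $v^o/(v^ob)$ satisfies (4.7) when $A\ge A_1+3$.

*Step 2: occupation of a cell.* In a square grid of mesh $n^{-1/2}$, keep every second square in each direction, and call these squares *cells*. For a cell $Q\subset U$, let $N_Q$ count the chosen regular cycles with $\lambda_{\mathcal N}\in Q$. Since $\mathbb E|G_{\mathcal N\setminus\gamma}|^{1/2}\le Cr^{1/100}$, Lemma 4.4(a) and (b) give $c\le\mathbb EN_Q\le C$.

We next bound $\mathbb EN_Q^2$. Cycles with disjoint neighbourhoods contribute independently. There are at most $Cnr^{1/50}$ other pairs.

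Suppose that two distinct cycles contribute to $N_Q$ and neither is exceptional. Let $\lambda,\tilde\lambda$ be their true zeros, $o,\tilde o$ their marked edges, and $v,\tilde v$ their rows from Lemma 4.4(c). The row $f=\tilde v-\tilde v_ov$ satisfies

$$
f_o=0,\qquad|f_{\tilde o}|\ge\tfrac34,\qquad|fM_\Lambda(\lambda)|_\infty\le C|\lambda-\tilde\lambda|\le Cn^{-1/2}.
$$

Hence $|G_{\Lambda\setminus o}(\lambda)e_{\tilde o}|\ge cn^{1/2}$, with $\lambda$ within $Cr^{-3}$ of $Q$. By Lemmas 3.2(a) and 4.4(b), this has probability at most $Cn^{-5/4}$. The bound (4.8) is smaller still. So $\mathbb EN_Q^2\le C$, and Cauchy–Schwarz gives $\mathbb P(N_Q>0)\ge c$.

*Step 3: concentration.* For large $A$, a square of side $\delta/4$ in $U$ contains at least $2r$ occupied cells on average. Changing $\omega_j$ changes their number by at most $d_j=\#\{\gamma:j\in\mathcal N(\gamma)\}$, and $\sum_jd_j^2\le Cnr^{1/50}\le r^{1.2}$. The bounded differences inequality [3] bounds the probability of a deficit $r$ by $\exp(-2r^2/\sum_jd_j^2)\le\exp(-r^{0.8})$.

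Take a union bound over a grid of such squares, and over the exceptional events (4.8). The total probability has the stated size. For a given disc, use the grid square containing its centre, and take one true zero for each of $r$ occupied cells. ∎

**Lemma 4.6.** (a) *Suppose that $\lambda_1,\dots,\lambda_r\in\mathbb D(\lambda,\delta)$ are at mutual distance at least $\delta/(2A\sqrt r)$. There is $A'=A'(A)$ such that every entire function $f$ satisfies*

$$
|f(\lambda)|\le e^{A'r}\max_i|f(\lambda_i)|+3^{-r}\max_{\overline{\mathbb D}(\lambda,4\delta)}|f| .
$$

(b) *Let $B\ge1$ be an integer, let $2\le r_0\le r_1$ be dyadic, and let $\delta_r>0$ satisfy $(B+1)\sum_{r\ge r_0\ \rm dyadic}\delta_r<\rho/2$. Suppose that $0\le\Phi\le e^{r_1}$ on $U$, and that for all dyadic $r\in[r_0,r_1]$,*

$$
\Phi(\lambda)\le e^{Br}+e^{-r}\sup_{\overline{\mathbb D}(\lambda,\delta_r)}\Phi\qquad\text{whenever }\overline{\mathbb D}(\lambda,\delta_r)\subset U. \tag{4.9}
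$$

*Then $\Phi\le3e^{Br_0}$ on $\mathbb D(\lambda_0,\rho/2)$.*

*Proof.* (a) By comparison of areas, the $m$-th nearest point to $\lambda_i$ is at distance at least $c\delta\sqrt{m/r}/A$. Since $r!\ge(r/e)^r$, each Lagrange basis polynomial has modulus at most $(CA)^r$ at $\lambda$. Hermite's remainder formula on the circle of radius $4\delta$ gives the second term.

(b) Suppose that $\Phi\le3e^{2Br}$ on $\mathbb D(\lambda_0,\rho')\subset U$. Applying (4.9) $B+1$ times gives $\Phi\le3e^{Br}$ on $\mathbb D(\lambda_0,\rho'-(B+1)\delta_r)$. Descend from $r_1$ to $r_0$. ∎

*Proof of Theorem 2.2(2).* For dyadic $r$, put $n=\min\{V(r),r^{1.1}\}$ and $\delta_r=4A\sqrt{r/n}$. Then $\sum\delta_r<\infty$, and $n\ge r$ for large $r$.

Fix a large dyadic $r_0$. For dyadic $r_1\ge r_0$, let $\Lambda$ be the $r_1^3$-neighbourhood of the input. With probability at least $1-2/r_0$, the conclusion of Proposition 4.5 holds for this $\Lambda$ at all dyadic $r\in[r_0,r_1]$. With at least the same probability, this happens for infinitely many $r_1$. Fix such a realization.

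Take any control with $\|z(0)\|\le1$. Choose one of these $r_1$ so large that the solution is supported in $\Lambda$ and $|\hat u|\le e^{r_1}$ on $U$. Multiplying (2.2) by $v^{(i)}$ gives $|\hat u(\lambda_i)|\le Ce^{Ar}$. By Lemma 4.6(a), $\Phi=|\hat u|$ satisfies (4.9), with $B$ independent of $u$, $r_0$ and $r_1$. Lemma 4.6(b) and homogeneity give

$$
|\hat u(\lambda)|\le3e^{Br_0}\|z(0)\|\qquad\text{for all controls and all }\lambda\in\mathbb D(\lambda_0,\rho/2).
$$

Since $MGb=b$ for almost every such $\lambda$, Lemma 2.5 applies. Finally let $r_0\to\infty$. ∎

## 5. Periodic and tree-like networks with several controls

With several controls, each zero of $\Delta_\Lambda$ bounds only one linear combination of the components of $\hat u$. We overcome this by changing the parameters of distant edges. This creates sources that are far apart and can be estimated separately.

### 5.1. Periodic networks

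Assume the hypotheses of Theorem 2.3. Embed $\mathsf E$ equivariantly in $\mathbb R^d$. By periodicity and strong connectivity, directed, undirected and Euclidean distances are comparable. So balls have polynomial size, and at least $cr^2$ edges are reached in $r$ steps from any edge.

There are only countably many finite subsets of $\mathsf E$. We may therefore assume that $K$ places one control on each edge of a fixed nonempty finite set $S_0$.

**Lemma 5.1.** *There are a finite set $S_1\supset S_0$ and $s>0$ with the following property. For $y\notin S_1$, $R\ge1$ and $\lambda\in U$, there is a finitely supported random row $a$, vanishing on $S_0$, such that $\mathbb E|a|^s\le C^R$ and $e_y^\top-aM(\lambda)$ is supported in the shell $R\le\operatorname{dist}(\cdot,y)\le R+C$.*

*Proof.* Regard the $\zeta_j$ as indeterminates. Choose a linear form on $\mathbb R^d$ that is injective on $\mathsf E$, and call it the *height*. Call $j$ a *pivot* if some finite combination of rows of $M$, with coefficients in $\mathbb R(\zeta)$, has its lowest nonzero entry at $j$.

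The rows indexed by a finite set $\Lambda$ are independent. So they produce $\#\Lambda$ distinct pivots within distance $1$ of $\Lambda$. Taking large boxes shows that the pivots have density one. They form a periodic set, so every edge is a pivot.

We obtain identities $e_j^\top=a^jM+\sum_km_{jk}e_k^\top$, chosen compatibly with translations. Each involves only edges and variables at bounded distance from $j$. Every $k$ that occurs is higher than $j$ by a fixed positive amount.

Start from $y$ and substitute repeatedly, stopping at edges whose distance from $y$ is at least $R$. This defines $a$ as a sum over at most $C^R$ chains, each of length at most $CR$. If $y$ is high enough, $a$ vanishes on $S_0$. Using $2d$ forms close to the signed coordinates covers every $y$ outside a finite set.

A nonzero polynomial of degree at most $m$ in each $\zeta_j$ has a moment of order $-1/(2m)$ bounded uniformly on $U$. To see this, factor it in one variable, apply Hölder's inequality and Lemma 3.1, and repeat with the leading coefficient. So the coefficients $a^j$ and $m_{jk}$ have bounded moments of some positive order. Along a chain the height increases, so they have a bounded range of dependence. Hölder's inequality now gives $\mathbb E|a|^s\le C^R$ for small $s$. ∎

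*Proof of Theorem 2.3.* Let $S$ consist of $S_1$ and its successors, and put $\nu=\#S$. Let $Y$ be the nonempty finite set of edges outside $S_1$ that are within distance $1$ of $S$. For a control with $\|z(0)\|\le1$, put

$$
W=\mathbf 1_{\mathsf E\setminus S_1}\hat w,\qquad\Phi=\max_{y\in Y}|\hat w_y| .
$$

By (2.2), on $U$ we have

$$
|(MW)_j|\le C\Phi\quad(j\in S),\qquad|(MW)_j|\le C\quad(j\notin S). \tag{5.1}
$$

We shall prove (4.9) for $\Phi$.

*Step 1: constants and events.* Let $r$ be large. Put $n=r^{1.1}$, $\delta=Ar^{-1/20}$, $\rho_r=r^{-1/40}$ and $A_2=A+A'+2$. Consider the radii $R_l=l(A_2+1)r$ for $1\le l\le\nu+1$. Choose $A_3$ so that the rows of Lemma 5.1, for these radii and $y\in Y$, satisfy $\mathbb P(|a|>e^{A_3r})\le e^{-7r}$. Then set

$$
A_4=A_3+3,\qquad m=\lceil(A_2+A_4+8)r\rceil,\qquad\varrho=4^{-\nu}/e,\qquad t=\varrho^{(\nu+1)m}.
$$

In particular, $\log(1/t)=O(r)$.

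Let $\Lambda$ contain the $2r^2$-neighbourhood of $S$. Below, $j$ ranges over the $r^2$-neighbourhood of $S$. The point $\lambda_*$ ranges over the points of $e^{-3r}(\mathbb Z+\mathrm i\mathbb Z)$ with $\overline{\mathbb D}(\lambda_*,2\rho_r)\subset U$.

Let $\mathcal E(\lambda_*,j)$ be the event that some entire $\mathbb C^\Lambda$-valued function $\mathcal W$ satisfies $|\mathcal W_j(\lambda_*)|>e^{-A_4r}$ and, on $\overline{\mathbb D}(\lambda_*,\rho_r)$,

$$
|\mathcal W_j|<1,\qquad|(M_\Lambda\mathcal W)_k|<1\ \ (k\in S),\qquad|(M_\Lambda\mathcal W)_k|<t\ \ (k\notin S). \tag{5.2}
$$

This event is open in the parameters. With probability at least $1-1/r$, the following hold for all $j$ and $\lambda_*$.

1. The conclusion of Proposition 4.5 holds for $b=e_j$.
2. The rows from Lemma 5.1 specified above satisfy $|a(\lambda_*)|\le e^{A_3r}$.
3. $\int_U|G_\Lambda(j,\cdot)|^{1/2}\le e^{r/4}$.
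4. If $\omega\in\mathcal E(\lambda_*,j)$, there is $\omega'\in\mathcal E(\lambda_*,j)$, differing from $\omega$ only at $j$, with $|\zeta_j(\lambda_*;\omega)-\zeta_j(\lambda_*;\omega')|\ge ce^{-7r}$.

The first three follow from union bounds, since there are $O(e^{6r})$ grid points and polynomially many $j$. For the fourth, consider the section of $\mathcal E(\lambda_*,j)$ through $\omega$ in the variable $\omega_j$. By Fubini's theorem, the probability that $\omega$ lies in the event while this section has measure below $e^{-7r}$ is at most $e^{-7r}$. By (3.1), any larger section contains a suitable $\omega'$.

*Step 2: separated edges.* Assume properties 1–4. We claim that $\omega$ cannot lie in $\mathcal E(\lambda_*,j_l)$ for $\nu+1$ edges $j_l$ at mutual distance at least $A_2r$.

Suppose that it does. For each $l$, take the function $\mathcal W^l$ that belongs to the modified parameters in property 4. For the original matrix $M_\Lambda$,

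$$
M_\Lambda\mathcal W^l=f^l+\psi^l+g_le_{j_l},
$$

where $f^l$ is supported in $S$, and $g_l$ is $\mathcal W^l_{j_l}$ times the difference of the two functions $\zeta_{j_l}$. On $\overline{\mathbb D}(\lambda_*,\rho_r)$ we have $|f^l|_\infty\le1$, $|\psi^l|_\infty\le t$ and $|g_l|\le C$. At the centre,

$$
|g_l(\lambda_*)|\ge ce^{-(A_4+7)r}. \tag{5.3}
$$

Put $\xi=(\lambda-\lambda_*)/\rho_r$. There are polynomials $P_l(\xi)$ of degree at most $\nu m$, not all zero, such that $\sum_lP_lf^l$ vanishes to order $(\nu+1)m$ at $\xi=0$. Indeed, there are $(\nu+1)(\nu m+1)$ unknowns and $\nu(\nu+1)m$ equations. Normalize the largest coefficient to be $1$, and suppose that it occurs in $P_1$. By the Schwarz lemma, $|\sum_lP_lf^l|\le Cmt$ for $|\xi|\le\varrho$.

Let $\Gamma=\max_l|P_lg_l|$, so that $\Gamma\le Cm$ for $|\xi|\le1$. Apply the rows (4.7) for $b=e_{j_l}$ to $M_\Lambda\sum_{l'}P_{l'}\mathcal W^{l'}$. At the corresponding points with $|\xi|\le\varrho$, we get

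$$
|P_lg_l|\le Cm\,e^{Ar}t+\nu e^{(A-A_2)r}\,\Gamma .
$$

Lemma 4.6(a) then yields

$$
\Gamma(\lambda)\le Cm\,e^{(A+A')r}t+e^{-r}\max_{\overline{\mathbb D}(\lambda,4\delta)}\Gamma
$$

whenever this disc lies in $\{|\xi|\le\varrho\}$. Iterate $\lfloor\varrho\rho_r/(8\delta)\rfloor$ times. This number tends to infinity, while $\log(1/t)=O(r)$. So for large $r$ we have $\Gamma\le e^{A_2r}t$ on $|\xi|\le\varrho/2$.

The geometric mean of a polynomial of degree at most $k$ on the unit circle is at least $2^{-k}$ times its largest coefficient. So the geometric mean of $|P_1|$ on $|\xi|=\varrho/2$ is at least $(\varrho/4)^{\nu m}$. Subharmonicity of $\log|g_1|$ gives

$$
|g_1(\lambda_*)|\le e^{A_2r}\,t\,(4/\varrho)^{\nu m}=e^{A_2r-m}\le e^{-(A_4+8)r}.
$$

This contradicts (5.3) and proves the claim.

*Step 3: conclusion.* Suppose that the controlled solution is supported in $\Lambda$. Put

$$
\Phi_*=\max_{\overline{\mathbb D}(\lambda_*,2\rho_r)}\Phi,\qquad\mathfrak m=e^r(1/t+\Phi_*).
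$$

Use $W_j=G_\Lambda(j,\cdot)M_\Lambda W$, together with (5.1), property 3 and subharmonicity of $|W_j|^{1/2}$. This gives $|W_j|\le C\rho_r^{-4}e^{r/2}(1+\Phi_*)$ on $\overline{\mathbb D}(\lambda_*,\rho_r)$. Hence $W/\mathfrak m$ satisfies (5.2) for every $j$.

Fix $y\in Y$. The $\nu+1$ shells of radii $R_l$ about $y$ are at mutual distance at least $A_2r$. By Step 2, $|W_j(\lambda_*)|\le e^{-A_4r}\mathfrak m$ throughout one of them. Let $a$ be the row associated with that shell. Since $aK=0$, (2.2) gives

$$
\hat w_y=(e_y^\top-aM)\hat w-a\Psi_{\lambda_*}z(0)\qquad\text{at }\lambda_* .
$$

Therefore

$$
\Phi(\lambda_*)\le Ce^{A_3r}(1+e^{-A_4r}\mathfrak m)\le e^{O(r)}+Ce^{-2r}\Phi_* .
$$

Cauchy's estimate extends this from grid points to all points. We obtain (4.9) with $\delta_r=3\rho_r$ and a fixed $B$.

The numbers $\rho_r$ are summable over dyadic $r$. As in the proof of Theorem 2.2(2), it follows almost surely that

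$$
|\hat w_y(\lambda)|\le C_\omega\|z(0)\|\qquad\text{for all controls},\ y\in Y,\ \lambda\in\mathbb D(\lambda_0,\rho/2).
$$

Multiplying (2.2) by the summable row $G(y,\cdot)$ gives $|G(y,\cdot)K\hat u(\lambda)|\le C_{\omega,\lambda}\|z(0)\|$ for almost every such $\lambda$.

It remains to check that $G(y,\cdot)K\ne0$. Take $k\in S_0$. Apply Lemma 3.3 with $b=e_k$ and $o=y$, and Lemma 3.2(c) to the set $\{y\}$. They give $\mathbb E|G_\Lambda(y,k)|^{-1/12}\le C$ for all large $\Lambda$. By Fatou's lemma, almost surely $G(y,k)\ne0$ almost everywhere. Lemma 2.5 completes the proof. ∎

### 5.2. Tree-like networks

Call a network satisfying (W) *tree-like* if its circuits are the vertices of a rooted tree with two properties. Transitions between circuits occur only between a parent and a child. Exactly one transition leads from a parent to each child.

Call a nonroot circuit *thick* if the series in (1.1) converges for the subnetwork formed by that circuit and its descendants, with the input at its entry edge.

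**Corollary 5.2.** *Consider a tree-like network satisfying (A1), (A2) and (W). If it has finitely many thick circuits, some finitely supported $K$ makes it almost surely approximately controllable. Otherwise, almost surely no such $K$ does.*

*Proof.* If there are infinitely many thick circuits, the support of any given $K$ misses the subtree of one of them. That subtree receives a single scalar signal. By Theorem 2.2(2), the restrictions of reachable states to it are not dense. There are only countably many subtrees, so the null set does not depend on $K$.

Otherwise, choose a finite subtree containing the root and all thick circuits. Place controls on all its edges, and on the entry edge of each remaining branch. These controls can cancel the couplings between the pieces. The finite part has an arbitrary inflow on every edge, and Theorem 2.2(1) applies to each branch. ∎

## 6. Conclusion

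For accessible, weakly coupled networks with one control, approximate controllability for almost all velocities and absorption rates is decided by the series (1.1). Within this class the values of the routing weights play no role, and the graph enters only through its volume growth. The conditions of finite-dimensional structural controllability cannot detect this obstruction. On strongly connected periodic networks in dimension at least two, it persists for any finite number of controls.

Three questions remain open: the effect of the distributed vertex delays of [8], sufficient conditions without weak coupling, and an exact criterion for several controls on a general graph.
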